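# The Exact Cost of Mismatch: An Accuracy Ceiling for Zeroth-Order Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods for reinforcement learning with verifiable rewards (RLVR) have higher variance when different policies are evaluated on independent data. We show that this mismatch also limits the attainable accuracy, and we determine the limit exactly. We study nonconvex problems with $d$ parameters under a margin condition that covers separable autoregressive linear softmax models. Let $P$ be the distribution of the base model's per-prompt success probability, and let each evaluation use $k$ rollouts per prompt. In the worst case over problems with a small constant margin, the mismatched-data regime has the sharp threshold
$$A_k(P)=\max\{\mathbb E_P f:\ f\text{ a nondecreasing polynomial on }[0,1],\ \deg f\le k,\ f(0)=0,\ f(1)=1\}.$$
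Every lower accuracy is reached with $O(d^2)$ rollouts. Every higher accuracy requires $e^{\Omega(d)}$ queries, even from an oracle that returns the exact values and gradients of pass@1 through pass@$k$. The threshold equals the base accuracy for $k=1$ and is within universal constant factors of the base model's pass@$k^2$ in general. In the matched-data regime, two rollouts of different policies on one prompt raise the threshold to pass@$\infty$. We also characterize the intermediate budgets: $N$ mismatched groups yield accuracy of order pass@$(k\min\{k,\log N\})$.

## 1 Introduction

Zeroth-order optimization fine-tunes a language model from forward passes alone, with little more memory than inference [2]. In RLVR, a function evaluation samples prompts, generates a group of responses to each, and scores them with a verifier. Chen et al. [1] identified an important design choice in this setting: whether the evaluations of two policies share their data. They showed that independent, or *mismatched*, data amplify the noise of a finite difference by $1/\mu^2$ at perturbation scale $\mu$, and they observed large losses in final accuracy.

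Their analysis gives upper bounds for one estimator. The noise term in those bounds vanishes with the step size, so a longer run or a different algorithm might recover everything that mismatch loses. The underlying question is therefore open: *what accuracy can any algorithm reach from mismatched evaluations, and how much more does matching allow?*

Our starting point is the information that an evaluation carries. A group of $k$ rollouts from one policy reveals only the first $k$ moments of that policy's per-prompt success probability. These moments can improve steadily while a large share of the prompts is being lost. Evaluating two policies on the same prompt exposes the loss. We show that the share of prompts that can be lost unnoticed is the value of a linear program. Its primal solution gives an algorithm, and its dual solution gives a hard instance.

Our contributions are the following.

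1. **An exact ceiling for the mismatched-data regime.** For every group size and base distribution, we identify the accuracy $A_k(P)$ at which the query complexity jumps from polynomial to exponential (Prop. 1, Thms. 1 and 2). The lower bound covers all adaptive algorithms. It also covers the expected updates of group-based policy gradient methods with arbitrary advantage functions.

2. **Global convergence in the matched-data regime.** A reward-only method with two on-policy rollouts per prompt learns almost every prompt on which the base model has non-negligible success (Prop. 2). This is optimal, so the cost of mismatch is exactly $\text{pass@}\infty-A_k(P)$.

3. **A quadratic law for the group size.** The ceiling is of order pass@$k^2$ and increases strictly with $k$ (Prop. 3). From base success $\kappa$, groups of size $\Theta(\kappa^{-1/2}\log(1/\epsilon))$ are necessary and sufficient to reach accuracy $1-\epsilon$ with a budget subexponential in $d$.

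Related work is discussed in App. A.

## 2 Preliminaries

This section defines the problem class, the two data regimes, and the ceiling.

### 2.1 On-Policy RLVR with a Margin

A problem consists of a prompt distribution $\mathcal D$, a policy with parameter $\theta\in\mathbb R^d$, and a binary verifier. Let $p_x(\theta)$ be the probability that a rollout on prompt $x$ is accepted. The goal is to maximize the accuracy $J(\theta)=\mathbb E_{x\sim\mathcal D}\,p_x(\theta)$. The base model is $\theta=0$.

**Assumption 1 (Bounded sensitivity).** Each $p_x$ is continuously differentiable, and $\|\nabla p_x\|^2\le p_x(1-p_x)$.

**Assumption 2 (Margin).** There is a unit vector $w$ such that $\langle\nabla p_x(\theta),w\rangle\ge\gamma\,p_x(\theta)(1-p_x(\theta))$ for all $x$ and $\theta$.

Assumption 1 holds after rescaling $\theta$ whenever the policy has bounded Fisher information. Assumption 2 says that some unknown direction raises the log-odds of success on every prompt. No concavity is assumed. Both conditions hold in the separable autoregressive model of Mousavi-Hosseini and Erdogdu [3] (proof in App. B.1).

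**Lemma 1 (Autoregressive policies).** Let responses have $H$ tokens, generated by $\pi_\theta(a\mid h)\propto\pi_{\rm ref}(a\mid h)e^{\langle\theta,\phi(h,a)\rangle}$ with $\|\phi\|\le1$. Suppose each prompt has one correct response. Suppose also that, for a unit vector $w$, each token of that response has a score $\langle w,\phi\rangle$ at least $\gamma_0$ above every competing token. Then $\theta\mapsto p_x(\theta/\sqrt H)$ satisfies Assumptions 1 and 2 with $\gamma=\gamma_0/\sqrt H$.

### 2.2 Mismatched and Matched Evaluations

The algorithm observes rewards only. Each oracle call draws a fresh prompt $x\sim\mathcal D$.

- A **mismatched call** with group size $k$ takes one parameter $\theta$ and returns the rewards of $k$ independent rollouts of that policy on $x$.
- A **matched call** takes two parameters $\theta,\theta'$ and returns the reward of one independent rollout of each on $x$.

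A function evaluation on $B$ fresh prompts consists of $B$ mismatched calls. A matched call shares only the prompt, so both of its rollouts are exactly on-policy. Algorithms may be adaptive and randomized, and they output a parameter $\hat\theta$.

For the lower bound we also consider an **exact call**. It returns $M_j(\theta)=\mathbb E_x\,p_x(\theta)^j$ and $\nabla M_j(\theta)$ for all $j\le k$, without noise. Equivalently, it returns pass@1 through pass@$k$ at $\theta$ and their gradients.

### 2.3 Base Profiles and the Ceiling

The *base profile* of a problem is the law $P_0$ of $p_x(0)$. For a law $P$ on $[0,1]$, write
$$\text{pass@}n=\mathbb E_{y\sim P}[1-(1-y)^n],\qquad \text{pass@}\infty=P((0,1]).$$
Let $\mathcal C(d,\gamma,P,\delta)$ be the class of problems that satisfy Assumptions 1 and 2 and have $W_1(P_0,P)\le\delta$, where $W_1$ is the Wasserstein distance.

A polynomial of degree at most $k$ has a unique expansion
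$$f(y)=\sum_{j=0}^k c_j\binom kj y^j(1-y)^{k-j}.$$
Set $\|f\|_*=\max_j|c_j|$. If a group with success probability $y$ contains $K$ successes, then $c_K$ is an unbiased estimate of $f(y)$. Conversely, if $f(y)$ is the mean of any statistic of the group bounded by $L$, then conditioning on $K$ gives $\|f\|_*\le L$.

For $1\le L\le\infty$, let $\mathcal M_{k,L}$ be the set of such polynomials that are nondecreasing on $[0,1]$ and satisfy $f(0)=0$, $f(1)=1$ and $\|f\|_*\le L$. This set is convex and compact, and it contains the identity. Define
$$A_{k,L}(P)=\max_{f\in\mathcal M_{k,L}}\mathbb E_Pf,\qquad A_k(P)=A_{k,\infty}(P).$$

## 3 Attainable Accuracy in the Matched and Mismatched Data Regimes

We first give the ascent principle used by both algorithms (Section 3.1). We then treat the two regimes (Sections 3.2 and 3.3) and combine the results (Section 3.4).

### 3.1 A Framework for Global Ascent

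Both algorithms start at $\theta_1=0$ and iterate $\theta_{i+1}=\theta_i+\alpha\hat g_i$. They evaluate policies at random points on the ray from the base model through $\theta_i$. A prompt that fails at $\theta_i$ can then still contribute a signal from nearer the base model. The analysis uses the standard regret bound for online gradient ascent [4] (proof in App. B.2).

**Lemma 2 (Ascent toward the margin direction).** Suppose that $\mathbb E[\hat g_i\mid\theta_i]=g(\theta_i)$ and $\mathbb E\|\hat g_i\|^2\le\Gamma^2$. Suppose also that $\langle g(\theta),Rw-\theta\rangle\ge\Phi(\theta)$ for all $\theta$. Then the step size $\alpha=R/(\Gamma\sqrt N)$ gives
$$\frac1N\sum_{i=1}^N\mathbb E\,\Phi(\theta_i)\le\frac{R\Gamma}{\sqrt N}.$$

### 3.2 The Mismatched-Data Regime

#### 3.2.1 Reaching the Ceiling

**Algorithm 1 (Ray ascent with polynomial scores).** Given $f\in\mathcal M_{k,L}$ with $L<\infty$ and $\epsilon\in(0,1)$, let $c_0,\dots,c_k$ be the coefficients of $f_\epsilon(y)=(1-\epsilon/4)f(y)+\epsilon y/4$. Set
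$$\mu=\frac{\epsilon}{2k^2\sqrt d},\qquad R=\frac{8k^2}{\gamma\epsilon},\qquad \Gamma=\frac{L\sqrt d}{\mu},$$
and take $\alpha$ from Lemma 2. For $i=1,\dots,N$:

1. Draw $s\sim{\rm Exp}(1)$ and $u\sim\mathcal N(0,I_d)$.
2. Make one mismatched call at $s\theta_i+\mu u$, and let $K$ be the number of successes.
3. Set $\theta_{i+1}=\theta_i+\alpha\,c_Ku/\mu$.

Output one of the $N$ queried points, chosen uniformly.

This procedure converts the base model's value of $f$ into single-rollout accuracy (proof in App. B.3).

**Proposition 1 (Attainability).** Under Assumptions 1 and 2, if $N\ge\big(32Lk^4d/(\gamma\epsilon^3)\big)^2$, then Algorithm 1 satisfies
$$\mathbb EJ(\hat\theta)\ge\mathbb E_{P_0}f-\epsilon.$$

**Remark.** Taking $f(y)=1-(1-y)^k$, for which $L=1$, turns the base model's pass@$k$ into pass@1 at polynomial cost. The estimator has the $1/\mu^2$ amplification described in [1], which costs only a polynomial factor.

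#### 3.2.2 The Ceiling Cannot Be Exceeded

The next theorem is the main technical result (proof in App. B.4). Its third part is used in Section 3.3.

**Theorem 1 (Exponential lower bound).** There is an absolute constant $c>0$ with the following property. Let $P$ be any law on $[0,1]$, and let $k\ge1$, $d\ge2$ and $\delta\in(0,1)$. Suppose that
$$0<\gamma\le c(\delta/k)^4,\qquad 1\le N\le c\,\delta\exp\big(c(\delta/k)^8d\big).\tag{1}$$
For every algorithm making $N$ calls, there is a problem in $\mathcal C(d,\gamma,P,\delta)$ with $\max_\theta J(\theta)=1$ on which

(i) $\mathbb EJ(\hat\theta)\le A_{k,N}(P)+\delta$, if the calls are mismatched;

(ii) $\mathbb EJ(\hat\theta)\le A_k(P)+\delta$, if the calls are exact;

(iii) $\mathbb EJ(\hat\theta)\le\text{pass@}\infty+\delta$, if the calls are matched.

**Idea of the construction.** Along a visible direction, a fraction $a$ of the prompts rises to success probability one and the rest falls to zero. If $a>A_k(P)$, every nondecreasing polynomial score of degree $k$ registers this as progress. By duality, the same change in moments can be produced by prompts that only rise. We add a small population of such masking prompts. Along a hidden direction the falling prompts are preserved, and the masking prompts cancel the resulting change in all $k$ moments.

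**Consequence for policy gradient methods.** Consider an update $\sum_{i\le k}a_i(r_1,\dots,r_k)\nabla\log\pi_\theta(o_i\mid x)$, where $o_i$ are on-policy responses with rewards $r_i$ and the advantages $a_i$ are arbitrary. Given $x$ and the other rewards $r_{-i}$, the $i$th term has mean $\big(a_i(1,r_{-i})-a_i(0,r_{-i})\big)\nabla p_x$. The expected update is therefore $\mathbb E_x[\omega(p_x)\nabla p_x]$ for a polynomial $\omega$ of degree below $k$ (compare [5, 6]). This is a linear combination of $\nabla M_1,\dots,\nabla M_k$. Part (ii) thus applies to every optimizer driven by such expected updates, including those with GRPO's standardized advantages [7].

### 3.3 The Matched-Data Regime

**Algorithm 2 (Ray ascent with matched pairs).** Given $\kappa,\epsilon\in(0,1)$, set
$$\mu=\sqrt{\kappa/d},\qquad R=\frac8{\gamma\kappa\epsilon},\qquad\Gamma=\frac{\sqrt d}{2\mu},$$
and take $\alpha$ from Lemma 2. For $i=1,\dots,N$:

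1. Draw $(s,s')$ uniformly from $\{0\le s\le s'\le1\}$, and draw independent $u,u'\sim\mathcal N(0,I_d)$.
2. Make one matched call at $(s\theta_i+\mu u,\ s'\theta_i+\mu u')$, obtaining rewards $r,r'$.
3. Set $\theta_{i+1}=\theta_i+\alpha\,r(1-r')\,u/(2\mu)$.

Output $s\theta_i+\mu u$ for a uniform index $i$ and fresh $s\sim{\rm Unif}[0,1]$ and $u\sim\mathcal N(0,I_d)$.

The method moves only when a prompt is solved nearer the base model and failed farther along the ray. Mismatched calls cannot observe this event. The following guarantee is proved in App. B.5.

**Proposition 2 (Global convergence from matched pairs).** Under Assumptions 1 and 2, if $N\ge\big(32d/(\gamma\kappa^{5/2}\epsilon^2)\big)^2$, then Algorithm 2 satisfies
$$\mathbb E\big[\mathbf 1\{p_x(0)\ge\kappa\}\,(1-p_x(\hat\theta))\big]\le\epsilon.$$
In particular, $\mathbb EJ(\hat\theta)\ge P_0([\kappa,1])-\epsilon$.

By Thm. 1(iii), prompts with zero base success cannot be learned in general.

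### 3.4 The Accuracy Separation Theorem

Let $V_k(N)$ be the supremum, over algorithms making $N$ mismatched calls, of the worst-case value of $\mathbb EJ(\hat\theta)$ on $\mathcal C(d,\gamma,P,\delta)$. Define $V_{\rm match}(N)$ in the same way for matched calls. The preceding results determine both quantities (proof in App. B.6).

**Theorem 2 (Exact cost of mismatch).** Fix $P$ and $k$.

(i) Let $N_0=\big(32k^4d/(\gamma\delta^3)\big)^2$. If $N\ge N_0$ and (1) holds, then
$$A_{k,\sqrt{N/N_0}}(P)-2k^2\delta\ \le\ V_k(N)\ \le\ A_{k,N}(P)+\delta.$$

(ii) Let $N_d$ be any budget with $N_d/d^2\to\infty$ and $\log N_d=o(d)$. Then
$$\lim_{\delta\to0}\lim_{\gamma\to0}\limsup_{d\to\infty}V_k(N_d)=A_k(P),\qquad
\lim_{\delta\to0}\lim_{\gamma\to0}\limsup_{d\to\infty}V_{\rm match}(N_d)=\text{pass@}\infty .$$
Both identities also hold with $\liminf$ in place of $\limsup$.

## 4 The Size of the Ceiling

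We now express the ceiling through the pass rates of $P$ (proof in App. B.7).

**Proposition 3 (Group-size laws).**

(i) $A_{k,1}=\text{pass@}k$, and $A_{k,L}=A_k$ for $L\ge6^k$. Moreover, $A_1=\text{pass@}1$ and $A_2=\text{pass@}2$.

(ii) Let $n=\min\{k,1+\lfloor\ln L\rfloor\}$. Then $A_{k,L}=\Theta(\text{pass@}(kn))$, with universal constants. In particular, $A_k=\Theta(\text{pass@}k^2)$.

(iii) If $P((0,1))>0$, then $A_k<A_{k+1}<\text{pass@}\infty$ for every $k$.

(iv) Let $P$ be the point mass at $\kappa\in(0,1/2]$, and let $\epsilon\in(0,1/4]$. The least $k$ with $A_k\ge1-\epsilon$ is $\Theta(\kappa^{-1/2}\log(1/\epsilon))$.

**Single rollouts.** By part (i), access to $J$ and $\nabla J$ alone does not guarantee any fixed improvement over the base model in subexponential time once the margin is small. By part (iii), each additional rollout per prompt moves some accuracy target from exponential to polynomial cost.

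**Intermediate budgets.** For $N\ge N_0^2$ in the range (1), Thm. 2(i) and part (ii) show that $V_k(N)$ is of order pass@$(k\min\{k,\log N\})$, up to an additive $O(k^2\delta)$. A larger budget helps logarithmically until $N=e^{\Theta(k)}$. After that it does not help until it is exponential in $d$.

**Beyond pass@$k$.** Exceeding pass@$k$ in Algorithm 1 requires scores that are not monotone in the number of successes. For $k=3$, give $0,1,2,3$ successes the scores $0,\tfrac43,\tfrac23,1$. Their mean is $f(y)=4y-6y^2+3y^3$, which is nondecreasing because $f'(y)=(2-3y)^2$. At base success $0.1$ this yields accuracy $0.343$, whereas pass@3 is $0.271$.

## 5 Conclusions and Limitations

Mismatch has two separate costs. The higher variance costs a polynomial number of samples. The loss of information imposes the accuracy ceiling $A_k(P)$, which persists when all noise is removed. Evaluating two policies on a common prompt lifts this ceiling while keeping every rollout on-policy.

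**Limitations and Future Work.** The lower bound is a worst-case statement under Assumptions 1 and 2, for margins that are polynomially small in $\delta/k$. Our algorithms apply to the linear softmax models of Lemma 1, but our hard instances are not of that form, and that subclass may admit a higher threshold. The lower bound does not cover methods that inspect prompts, log-probabilities or per-sample gradients. We have not optimized the polynomial factors, and we report no experiments.

## Appendix A. Related Work

**Shared randomness in ZO optimization.** For convex objectives, one-point and two-point feedback differ by polynomial factors [8, 9]. Recent nonconvex lower bounds concern the polynomial cost of finding stationary points [10]. Chen et al. [1] introduced the matched and mismatched regimes for RLVR and compared their variances. Their matched regime reuses responses and optimizes a fixed-data objective. Ours shares only prompts and retains the on-policy objective.

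**Learning from aggregate performance.** The closest precedent for our lower bound is Feldman's work on evolvability. He showed that feedback through average accuracy amounts to correlational statistical queries, which cannot efficiently learn general halfspaces [11]. He later proved a superpolynomial lower bound for conjunctions and showed that quadratic loss suffices for large-margin halfspaces [12]. For two-answer tasks, this can be read as a gap between $k=1$ and $k=2$. To our knowledge, an exact threshold for every group size and base profile is new.

**Limits set by the base model.** Yue et al. [13] observed that RLVR rarely exceeds the base model's pass rate at large sample counts. Mousavi-Hosseini and Erdogdu [3] proved convergence guarantees and a base-model barrier for linear autoregressive policies with access to per-sample gradients. The ceiling $A_k$ is an additional barrier, which appears even when every prompt has constant base success.

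**Techniques.** Gaussian smoothing is standard [14]. Applying online learning to gradients at a random point of a segment is due to Cutkosky, Mehta and Orabona [15], and exponential scaling to Zhang and Cutkosky [16]. We anchor the segment at the base model and use the margin to obtain a global guarantee. The duality between polynomial estimators and moment matching, and the logarithmic gain from signed coefficients, are familiar from the estimation of unseen species [17, 18, 19]. Hiding a direction from an oracle is a classical device [20].

## Appendix B. Proofs

Write $F^\mu(\theta)=\mathbb E_uF(\theta+\mu u)$ with $u\sim\mathcal N(0,I_d)$, so that $\nabla F^\mu(\theta)=\mathbb E[F(\theta+\mu u)u]/\mu$. Let $T_n$ be the Chebyshev polynomial of degree $n$. We use the following classical facts [21, 22, 23].

- **(F1)** If $\deg f\le n$ and $|f|\le1$ on $[0,1]$, then $|f^{(j)}|\le2^jT_n^{(j)}(1)$ on $[0,1]$. In particular, $|f'|\le2n^2$.
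- **(F2)** If $\deg f\le n$ and $|f|\le1$ on $[-1,1]$, then $|f(s)|\le T_n(s)$ for $s\ge1$.
- **(F3)** If a polynomial is bounded by $M$ inside the ellipse with foci $\pm1$ and semi-axes $5/4$ and $3/4$, then its $j$th Chebyshev coefficient is at most $2M2^{-j}$ in absolute value.
- **(F4)** If $v$ is uniform on the unit sphere of $\mathbb R^n$ and $\|e\|=1$, then $\Pr(|\langle v,e\rangle|\ge\eta)\le2e^{-n\eta^2/2}$.

Applying (F1) to $f-1/2$ shows that every $f\in\mathcal M_{k,L}$ satisfies $0\le f'\le k^2$ on $[0,1]$.

### B.1 Proof of Lemma 1

Write $p_x=\prod_{i\le H}q_i$, where $q_i$ is the probability of the $i$th correct token given the correct prefix. The token margin gives $\partial_w\log q_i\ge\gamma_0(1-q_i)$. Since $\sum_i(1-q_i)\ge1-p_x$, we obtain $\partial_wp_x\ge\gamma_0p_x(1-p_x)$.

For a unit vector $e$, the derivative $\partial_ep_x$ is the covariance of the reward with the score $\partial_e\log\pi_\theta$. The score is a sum of $H$ martingale differences, each of variance at most one. Cauchy–Schwarz gives $|\partial_ep_x|^2\le Hp_x(1-p_x)$. Rescaling proves the lemma. ∎

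### B.2 Proof of Lemma 2

We have
$$\|\theta_{i+1}-Rw\|^2=\|\theta_i-Rw\|^2-2\alpha\langle\hat g_i,Rw-\theta_i\rangle+\alpha^2\|\hat g_i\|^2.$$
Taking expectations and summing bounds the average of $\mathbb E\Phi(\theta_i)$ by $R^2/(2\alpha N)+\alpha\Gamma^2/2=R\Gamma/\sqrt N$. ∎

### B.3 Proof of Proposition 1

**Step 1: Pointwise inequalities.** Let $F=\mathbb E_xf_\epsilon(p_x)$ and $I=\mathbb E_x[p_x(1-p_x)]$. We have $f_\epsilon\in\mathcal M_{k,L}$ and $\epsilon/4\le f_\epsilon'\le k^2$. Also,
$$f_\epsilon(y)-y\le\min\{k^2y,1-y\}\le2k^2y(1-y).$$
Together with Assumption 2 and the choice of $R$, this gives
$$R\,\partial_wF\ \ge\ 2k^2I\ \ge\ F-J.$$
The inequality is preserved by Gaussian smoothing.

**Step 2: The mean update.** The estimator $c_Ku/\mu$ has second moment at most $\Gamma^2$ and mean $g(\theta)=\mathbb E_s\nabla F^\mu(s\theta)$. Integration by parts gives
$$\langle g(\theta),\theta\rangle=\int_0^\infty e^{-s}\frac{d}{ds}F^\mu(s\theta)\,ds=\mathbb E_sF^\mu(s\theta)-F^\mu(0).$$
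By Step 1,
$$\langle g(\theta),Rw-\theta\rangle\ge F^\mu(0)-\mathbb E_sJ^\mu(s\theta).$$

**Step 3: Conclusion.** Lemma 2 yields $\mathbb EJ(\hat\theta)\ge F^\mu(0)-R\Gamma/\sqrt N$, and the bound on $N$ makes the last term at most $\epsilon/2$. The function $F$ is $k^2/2$-Lipschitz, so
$$F^\mu(0)\ge F(0)-k^2\mu\sqrt d/2=F(0)-\epsilon/4\ge\mathbb E_{P_0}f-\epsilon/2.\qquad∎$$

### B.4 Proof of Theorem 1

Take $L=N$ for part (i) and $L=\infty$ for part (ii). Set
$$\xi=\frac\delta{10},\qquad a=A_{k,L}(P)+\xi,\qquad m=\Big\lceil\frac{8k^4}\xi\Big\rceil,\qquad\varrho=\frac6\xi,\qquad\eta=\frac{\xi^3}{144m}.$$
If $a>1$, the claimed bound is trivial and any problem from Step 8 serves. Assume $a\le1$.

**Step 1: The dual certificate.** On polynomials of degree at most $k$, define
$$\Psi(f)=af(1)+(1-a)f(0)-\mathbb E_Pf,\qquad\Delta_i(f)=f\big(\tfrac im\big)-f\big(\tfrac{i-1}m\big).$$
We claim that there are $\lambda_1,\dots,\lambda_m\ge0$ such that
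$$\Big|\Psi(f)-\sum_i\lambda_i\Delta_i(f)\Big|\le\frac{2\|f\|_*}L\qquad\text{for all such }f.\tag{2}$$

Suppose not. The cone generated by the $\Delta_i$, plus the dual-norm ball of radius $2/L$, is a closed convex set that does not contain $\Psi$. Separation gives an $f$ with $\Delta_i(f)\ge0$ for all $i$ and $\Psi(f)<-2\|f\|_*/L$.

If $f(1)=f(0)$, then $f$ is constant at $m+1>k$ points. It is then constant and $\Psi(f)=0$, which is impossible. So we may set $\bar f=(f-f(0))/(f(1)-f(0))$. Since $\|f-f(0)\|_*\le2\|f\|_*$,
$$\Psi(\bar f)=a-\mathbb E_P\bar f<-\|\bar f\|_*/L.\tag{3}$$

The grid values of $\bar f$ lie in $[0,1]$. By (F1), $M=\max_{[0,1]}|\bar f|$ satisfies $M\le1+k^2M/m$, so $M\le2$ and $|\bar f''|\le8k^4$. Each grid cell contains a point where $\bar f'\ge0$. Hence $\bar f'\ge-8k^4/m\ge-\xi$ on $[0,1]$, and
$$f^\sharp(y)=\frac{\bar f(y)+\xi y}{1+\xi}$$
is nondecreasing from $0$ to $1$. There are two cases.

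- If $\|\bar f\|_*\le L$, then $f^\sharp\in\mathcal M_{k,L}$. Thus $\mathbb E_P\bar f\le(1+\xi)A_{k,L}\le a$, contradicting (3).
- If $\|\bar f\|_*>L$, then (3) gives $\Psi(\bar f)<-1$. But $a\ge\xi$ and $\bar f\le1+\xi$, a contradiction.

This proves (2). Applying it to the identity gives $\Lambda:=\sum_i\lambda_i\le3m$.

**Step 2: Geometry.** Write $\theta=(t,z)\in\mathbb R\times\mathbb R^{d-1}$. The problems are indexed by a unit vector $v\in\mathbb R^{d-1}$. Let $b=\langle v,z\rangle$, and let $D$ denote differentiation along $(1,v)$. Thus $Dt=Db=1$, while $t-b$ and $z-bv$ are constant in that direction. Define the open set
$$\mathcal H_v=\{(t,z):|b|<\eta(1+\|z\|)\}.$$

Let $Q(s)=\sin^2(\pi s/2)$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It is continuously differentiable, with $Q'=\pi\sqrt{Q(1-Q)}\le\pi/2$. Define
$$\begin{aligned}
S(t)&=Q(t)+\xi\,Q\big(\tfrac{t+2}4\big),&U&=\big(1-Q(\|z\|/\varrho)\big)\big(Q(t+1)-Q(t)\big),\\
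\chi&=1-Q\big(\|z-bv\|/\varrho-1\big),&\zeta&=\chi\cdot\big(S(t)-S(t-b)\big),\\
h(t)&=(1+\xi e^{-t})^{-1},&\beta&=Q\big(2b-2\eta(1+\|z\|)\big).
\end{aligned}$$
All of these are continuously differentiable, and their gradients are bounded by an absolute constant. They have three properties that we need.

**(a)** *On $\mathcal H_v$, we have $\beta=0$ and $|\zeta|\le\xi^2/(3m)$.*

The first claim is immediate. If $\chi>0$, then $\|z\|\le2\varrho+|b|$, so membership in $\mathcal H_v$ forces $|b|\le4\eta\varrho$. Since $0\le S'\le2$, we get $|\zeta|\le8\eta\varrho=\xi^2/(3m)$.

**(b)** *If $t\ge3$ and $\beta<1$, then $\zeta=0$.*

The function $S$ is constant on $[2,\infty)$. So $t\ge3$ and $\zeta\ne0$ imply $b>1$ and $\|z\|\le2\varrho+b$. The argument of $Q$ in $\beta$ is then at least $2-4\eta(1+\varrho)\ge1$, so $\beta=1$.

**(c)** *The functions $\zeta$, $S-\zeta$ and $U+\zeta$ have nonnegative $D$-derivative everywhere.*

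We have $D\zeta=\chi S'(t)\in[0,S'(t)]$, which proves the first two claims. Outside $\{|t|\le1,\|z\|\le\varrho\}$ we have $DU=0$. Inside that set, $\chi=1$ and
$$DU\ge-Q'(t)-\frac{\pi\xi}{12},\qquad S'(t)\ge Q'(t)+\frac{\pi\xi}{8\sqrt2}.$$
The sum is nonnegative.

**Step 3: The prompts.** A prompt has a type, an interval $[y_-,y_+]$, and an independent threshold $\tau\sim{\rm Unif}[-2\xi,1+2\xi]$. Its type determines a control function $C(\theta)$.

| Type | Probability | Interval $[y_-,y_+]$ | Control $C$ |
|---|---|---|---|
| rising | $a/(1+\xi)$ | $[y,1]$, with $y\sim P$ | $S-\zeta$ |
| falling | $(1-a)/(1+\xi)$ | $[0,y]$, with $y\sim P$ | $U+\zeta$ |
| masking | $\xi/(1+\xi)$ | $[\frac{i-1}m,\frac im]$, with probability $\lambda_i/\Lambda$ | $\Lambda\zeta/\xi$ |

If $\Lambda=0$, choose the masking interval arbitrarily. Let $\iota_x=0$ for falling prompts with $\tau\ge0$, and let $\iota_x=1$ for all other prompts. Write $p\oplus p'=1-(1-p)(1-p')$, and define
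$$q_x=y_-+(y_+-y_-)\,Q\Big(\frac{C-\tau}\xi\Big),\qquad
\tilde p_x=h\cdot\big(q_x\oplus\iota_xQ(t-3)\big),\qquad p_x=\tilde p_x\oplus\beta.$$
These probabilities are realized by a policy with two responses. We have $J=1$ wherever $\beta=1$.

The *reference family* is defined by the same formulas with $\zeta$ and $\beta$ replaced by zero. It does not depend on $v$.

At $\theta=0$, the rising control is $\xi/2$ and the falling control is $1$. Hence $q_x(0)=y$ outside an event of probability at most $4\xi$. Since $p_x(0)=q_x(0)/(1+\xi)$, we obtain $W_1(P_0,P)\le5\xi\le\delta$.

**Step 4: The assumptions.** Call a $[0,1]$-valued function $p$ *$G$-regular* if $\|\nabla p\|\le G\sqrt{p(1-p)}$. This property is invariant under $p\mapsto1-p$. The constants add under products, because
$$p'\sqrt{p(1-p)}\le\sqrt{pp'(1-pp')}.$$
They therefore also add under $\oplus$.

The functions $h$, $Q(t-3)$ and $\beta$ are $O(1)$-regular. We have $q_x\ge(y_+-y_-)Q$ and $1-q_x\ge(y_+-y_-)(1-Q)$, with $Q$ evaluated at $(C-\tau)/\xi$. So $q_x$ is $(\pi\sup\|\nabla C\|/\xi)$-regular. It follows that every $p_x$ is $G$-regular for a common $G=O(m/\xi^2)$.

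For the margin, (c) gives $Dq_x\ge0$. Since $h'=h(1-h)$, we get $D\tilde p_x\ge(1-h)\tilde p_x$.

- If $t\le4$, then $1-h\ge\xi/55$.
- If $t\ge4$ and $\beta<1$, then $\zeta=U=0$ by (b). Hence $\tilde p_x=\iota_xh$ and $(1-h)\tilde p_x=\tilde p_x(1-\tilde p_x)$.

Thus $D\tilde p_x\ge\frac\xi{55}\tilde p_x(1-\tilde p_x)$ wherever $\beta<1$. Also, $D\beta\ge(2-2\eta)\pi\sqrt{\beta(1-\beta)}\ge\beta(1-\beta)$. Therefore, at every point,
$$Dp_x=(1-\beta)D\tilde p_x+(1-\tilde p_x)D\beta\ \ge\ \frac\xi{55}(1-p_x)(\tilde p_x+\beta)\ \ge\ \frac\xi{55}\,p_x(1-p_x).$$

The rescaled functions $p_x(\theta/G)$ satisfy Assumptions 1 and 2 with $w=(1,v)/\sqrt2$ and margin $\xi/(55\sqrt2G)=\Omega((\delta/k)^4)$. They belong to $\mathcal C(d,\gamma,P,\delta)$ when $c$ is small enough. Rescaling does not affect the number of calls, so we continue in the original coordinates.

**Step 5: Cancellation of moments.** By (a), all controls lie in $[-\xi,1+2\xi]$ on $\mathcal H_v$. For $C$ in this range, splitting the integral over $\tau$ at $C-\xi$ and $C$ gives
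$$(1+4\xi)\,\mathbb E_\tau f(q_x)=(C+\xi)f(y_+)+(1+2\xi-C)f(y_-)+\xi\int_0^1f\big(y_-+(y_+-y_-)Q(s)\big)\,ds.$$
The right side is affine in $C$, with slope $f(y_+)-f(y_-)$. The reference controls lie in the same range. So on $\mathcal H_v$, for $\deg f\le k$, the value $\mathbb E_xf(q_x)$ differs from its reference value by
$$\frac{\zeta}{(1+\xi)(1+4\xi)}\Big[-a\big(f(1)-\mathbb E_Pf\big)+(1-a)\big(\mathbb E_Pf-f(0)\big)+\sum_i\lambda_i\Delta_i(f)\Big].$$
The bracket equals $\sum_i\lambda_i\Delta_i(f)-\Psi(f)$. By (2), the difference is at most $2\xi\|f\|_*/L$ in absolute value.

Now fix $\theta\in\mathcal H_v$. If $t\ge3$, then $\zeta=\beta=0$ and every $p_x$ equals its reference value. If $t\le3$, then $p_x=h(t)q_x$, which has two consequences.

- When $L=\infty$, take $f(y)=(hy)^j$. The moments $M_1,\dots,M_k$ then equal their reference values on all of $\mathcal H_v$. So do their gradients, because $\mathcal H_v$ is open.
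- When $L=N$, take $f(y)$ to be the probability that $k$ independent ${\rm Bernoulli}(hy)$ rewards lie in a given set. Such rewards are obtained by randomly thinning ${\rm Bernoulli}(y)$ rewards, so $\|f\|_*\le1$. The answer to a mismatched call is therefore within total variation $2\xi/N$ of the reference answer.

**Step 6: Accuracy on $\mathcal H_v$.** Let $\bar y=\mathbb E_Py$. Then $\bar y\le a$, because the identity belongs to $\mathcal M_{k,L}$. We have
$$q_x\le y_-+(y_+-y_-)\mathbf 1\{\tau<C\},\qquad\Pr(\tau<C)\le C+2\xi.$$
The rising control is at most $Q(t)+2\xi$, and the falling control is at most $1-Q(t)+\xi$. For $t\le3$, this gives
$$\begin{aligned}
J&\le a\big[\bar y+(1-\bar y)(Q(t)+4\xi)\big]+(1-a)\,\bar y\,\big(1-Q(t)+3\xi\big)+\xi\\
&\le Q(t)\,a+(1-Q(t))\,\bar y+5\xi\ \le\ a+5\xi.
\end{aligned}$$
For $t\ge3$, prompts with $\iota_x=0$ have $p_x=0$, so $J\le\Pr(\iota_x=1)\le a+3\xi$.

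**Step 7: Adaptive algorithms.** Draw $v$ uniformly, and run the algorithm on the reference family. Its $N$ queries and its output are independent of $v$. By (F4), the probability that any of them lies outside $\mathcal H_v$ is at most
$$2(N+1)e^{-(d-1)\eta^2/2}.$$
Since $\eta=\Omega((\delta/k)^4)$, condition (1) makes this at most $\xi$ when $c$ is small enough.

Couple this run with the run on problem $v$, using the same internal randomness and a maximal coupling of each pair of answers. By Step 5, the probability that the runs first diverge at a query in $\mathcal H_v$ is at most $2\xi$ in part (i), and zero in part (ii). So with probability at least $1-3\xi$, the output on problem $v$ lies in $\mathcal H_v$. By Step 6,
$$\mathbb E_v\mathbb EJ(\hat\theta)\le a+8\xi\le A_{k,L}(P)+\delta.$$
Some $v$ satisfies the same bound. This proves (i) and (ii).

**Step 8: Matched calls.** Draw $y\sim P$, and set
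$$\tilde p_x=\frac{ye^t}{1-y+ye^t},\qquad p_x=\tilde p_x\oplus\beta.$$
The base profile is $P$, and $D\tilde p_x=\tilde p_x(1-\tilde p_x)$. The calculation in Step 4 verifies both assumptions after a constant rescaling. On $\mathcal H_v$, each $p_x$ is independent of $v$, and $J\le P((0,1])$. The argument of Step 7, applied to $2N+1$ points, proves (iii). ∎

### B.5 Proof of Proposition 2

**Step 1: Smoothing preserves the margin.** The Gaussian Poincaré inequality and Assumption 1 give
$${\rm Var}_u\,p_x(\theta+\mu u)\le\mu^2\,\mathbb E_u[p_x(1-p_x)].$$
Since $\mu\le1$,
$$p_x^\mu(1-p_x^\mu)=\mathbb E_u[p_x(1-p_x)]+{\rm Var}_u\,p_x\le2\,\mathbb E_u[p_x(1-p_x)].$$
Therefore $\partial_wp_x^\mu\ge\frac\gamma2p_x^\mu(1-p_x^\mu)$.

Assumption 1 also makes $\sqrt{p_x}$ a $\frac12$-Lipschitz function. If $p_x(0)\ge\kappa$, Jensen's inequality gives $p_x^\mu(0)\ge(\sqrt\kappa-\mu\sqrt d/2)^2=\kappa/4$.

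**Step 2: The mean update.** Fix $x$ and $\theta$. Let $q(s)=p_x^\mu(s\theta)$ and $I=\int_0^1q(1-q)\,ds$. The estimator has second moment at most $\Gamma^2$, and its mean given $x$ is
$$g_x=\int_0^1(1-q(s'))\int_0^{s'}\nabla p_x^\mu(s\theta)\,ds\,ds'.$$
By the fundamental theorem of calculus,
$$\langle g_x,\theta\rangle=\int_0^1(1-q)(q-q(0))\,ds'=I-q(0)\int_0^1(1-q)\,ds'.$$
Step 1 and the inequality $1-q\ge q(1-q)$ give $\langle g_x,w\rangle\ge\gamma I^2/4$. Since $R\gamma I^2/4-I\ge-1/(R\gamma)$,
$$\langle g_x,Rw-\theta\rangle\ge\frac\kappa4\,\mathbf 1\{p_x(0)\ge\kappa\}\int_0^1(1-q)\,ds-\frac1{R\gamma}.$$

**Step 3: Conclusion.** Average over $x$ and apply Lemma 2:
$$\frac\kappa4\,\mathbb E\big[\mathbf 1\{p_x(0)\ge\kappa\}(1-p_x(\hat\theta))\big]\le\frac1{R\gamma}+\frac{R\Gamma}{\sqrt N}\le\frac{\kappa\epsilon}8+\frac{\kappa\epsilon}8.\qquad∎$$

### B.6 Proof of Theorem 2

Every $f\in\mathcal M_{k,L}$ is $k^2$-Lipschitz, so $\mathbb E_{P_0}f\ge\mathbb E_Pf-k^2\delta$. Apply Prop. 1 with $\epsilon=\delta$, $L=\sqrt{N/N_0}$ and a maximizer $f$ for $P$. This gives the lower bound in (i). The upper bound is Thm. 1(i).

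For (ii), the limits in $\gamma$ and $\delta$ exist because the classes are nested. Apply Prop. 1 to a fixed maximizer for $A_k(P)$, with $L=\|f\|_*$ and arbitrarily small $\epsilon$. For every $\gamma>0$, this gives
$$\liminf_dV_k(N_d)\ge A_k(P)-k^2\delta.$$
Likewise, Prop. 2 and the inequality $P_0([\kappa,1])\ge P([2\kappa,1])-\delta/\kappa$ give
$$\liminf_dV_{\rm match}(N_d)\ge P([2\kappa,1])-\delta/\kappa.$$
For small $\gamma$, Thm. 1 bounds the corresponding upper limits by $A_k(P)+\delta$ and $\text{pass@}\infty+\delta$. Let $\delta\to0$ and then $\kappa\to0$. ∎

### B.7 Proof of Proposition 3

**Part (i).** If $L=1$, then $c_0=0$ and $c_j\le1$. So $f(y)\le1-(1-y)^k$, and this upper bound is itself in $\mathcal M_{k,1}$.

By (F1), the monomial coefficients of any $f\in\mathcal M_{k,\infty}$ have absolute sum at most
$$\sum_j2^jT_k^{(j)}(1)/j!=T_k(3)\le6^k.$$
Since $\|y^j\|_*\le1$, it follows that $\|f\|_*\le6^k$.

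For $k=1$, the only admissible polynomial is the identity. For $k=2$, the conditions $f'(0)\ge0$ and $f'(1)\ge0$ force $0\le c_1\le1$, so $A_2=A_{2,1}$.

**Part (ii), upper bound.** We use $1-(1-y)^M=\Theta(\min\{1,My\})$ for integers $M\ge1$. It suffices to show that $f(y)=O(kny)$ for every $f\in\mathcal M_{k,L}$. If $n=k$, this follows from $f'\le k^2$.

Otherwise $L\le e^n$, and for complex $z$,
$$|f(z)|\le L(|z|+|1-z|)^k\le e^{n+2k|z|}.$$
The polynomial $\tilde f(s)=f\big(\frac n{2k}(1+s)\big)$ is bounded by $1$ on $[-1,1]$ and by $e^{4n}$ inside the ellipse of (F3). Its Chebyshev coefficients $a_j$ therefore satisfy $\sum_{j>C_0n}j^2|a_j|\le1$ for an absolute constant $C_0$.

The tail of the expansion and its derivative are thus bounded by $1$ on $[-1,1]$. The remaining polynomial has degree at most $C_0n$ and is bounded by $2$, so its derivative is $O(n^2)$ by (F1). Hence $f'=O(kn)$ on $[0,n/k]$. For $y\ge n/k$, we have $f(y)\le1\le kny$.

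**Part (ii), lower bound.** Put $y=\sin^2\varphi$ with $\varphi\in[0,\pi/2]$, and consider the Jackson kernel
$$\omega_j(y)=\Big(\frac{\sin j\varphi}{\sin\varphi}\Big)^4=\Big(\frac{1-T_j(1-2y)}{2y}\Big)^2.$$
It is a polynomial of degree $2j-2$. It satisfies
$$0\le\omega_j(y)\le\min\{j^4,y^{-2}\}\ \text{ on }[0,1],\qquad\omega_j(y)\ge(2j/\pi)^4\ \text{ for }y\le j^{-2}.\tag{4}$$
In particular, $\int_0^1\omega_j\le2j^2$. Let $F_\ell$ be the primitive of $\omega_{\lceil\ell/2\rceil}$, normalized so that $F_\ell(0)=0$ and $F_\ell(1)=1$. Then $F_\ell\in\mathcal M_{\ell,\infty}$, and (4) gives $F_\ell(y)\ge\frac1{50}\min\{1,\ell^2y\}$.

Take $\ell=\max\{1,\min\{k,\lfloor\log_6L\rfloor\}\}=\Theta(n)$, and set
$$f(y)=F_\ell\big(1-(1-y)^{\lfloor k/\ell\rfloor}\big).$$
To estimate $f$, form $\ell$ disjoint blocks of $\lfloor k/\ell\rfloor$ rollouts, record which blocks contain a success, and apply the scores of $F_\ell$. These scores are bounded by $1$ if $\ell=1$ and by $6^\ell\le L$ otherwise. Thus $f\in\mathcal M_{k,L}$, and $f(y)=\Omega(\min\{1,kny\})$.

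**Part (iii).** Let $f$ attain $A_k$. Multiply the density $f'$ by $1-y$ and renormalize. The resulting distribution function lies in $\mathcal M_{k+1,\infty}$. It exceeds $f$ at every point of $(0,1)$, because $1-y$ is strictly decreasing and $f'$ has only finitely many zeros. Hence $A_{k+1}>A_k$. Every $A_k$ is at most pass@$\infty$, so that inequality is strict as well.

**Part (iv).** If $f(\kappa)\ge1-\epsilon$, then $1-f$ is bounded by $\epsilon$ on $[\kappa,1]$ and equals $1$ at zero. By (F2),
$$1\le\epsilon\,T_k\Big(\frac{1+\kappa}{1-\kappa}\Big)\le\epsilon\Big(\frac{1+\sqrt\kappa}{1-\sqrt\kappa}\Big)^k,$$
which gives the lower bound on $k$.

Conversely, let $j=\lceil\kappa^{-1/2}\rceil$, and let $f$ be the normalized primitive of
$$\omega(y)=\omega_j(y)\,T_\ell\Big(\frac{1+\kappa-2y}{1-\kappa}\Big)^2.$$
By (4),
$$\int_\kappa^1\omega\le\frac1\kappa,\qquad\int_0^{\kappa/4}\omega\ge\frac{T_\ell(1+\kappa)^2}{25\kappa}.$$
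Since $T_\ell(1+\kappa)\ge\frac12(1+\sqrt{2\kappa})^\ell$, we obtain $1-f(\kappa)\le100(1+\sqrt{2\kappa})^{-2\ell}$. This is at most $\epsilon$ for some $\ell=O(\kappa^{-1/2}\log(1/\epsilon))$, and $\deg f=2j+2\ell-1$ is of the same order. ∎
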